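# On simultaneous dominance for concave balanced loss functions

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X$ be a scale mixture of normals on $\mathbb R^d$, with location $\theta$ and mixing variance $V$. Known improvements on $X$ under the balanced loss $\ell(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2)$ depend on the concave function $\ell$. We ask when one estimator can serve for every $\ell$.

For $\omega>0$ none can. For $d\ge3$, a bounded density and finite variance, one estimator serves for all $\ell$ with $-t\ell''(t)/\ell'(t)\le A$ if and only if $A<(d^2-2)/(2d-2)$.

For $\omega=0$ the answer depends on the shape of the density at its mode, and we give a necessary and sufficient condition. For regularly varying modes it reads: $d\ge3$ and $\mathbb E\,V^{-d^2/(2d-2)}<\infty$. Under a slightly higher inverse moment, $X$ is dominated under all non-decreasing losses at once if and only if its density at distance $r$ is at least $e^{-O(r\log r)}$.

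## 1. Introduction

Consider estimating $\theta\in\mathbb R^d$ from
$$X=\theta+Z,\qquad Z\mid V\sim N_d(0,VI_d),\tag{1}$$
where $V>0$ has a known distribution. Write $f(\|z\|^2)$ for the density of $Z$. Building on Zellner (1994), Marchand & Strawderman (2020) introduced the balanced losses
$$\ell\left(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\right),\qquad 0\le\omega<1.\tag{2}$$
For $d\ge3$ and completely monotone $\ell'$, they showed that Baranchik-type estimators dominate $X$ when the shrinkage constant is below $2(1-\omega)/\mathbb E^*\|Z\|^{-2}$. Here $\mathbb E^*$ refers to the density proportional to $\ell'((1-\omega)\|z\|^2)f(\|z\|^2)$. Hobbad et al. (2021) treated general concave $\ell$ and spherically symmetric models. For $\omega=0$, such results go back to Brandwein & Strawderman (1980) and Kubokawa et al. (2015).

Both papers on (2) point out that dominance holds simultaneously over any set of losses whose cut-off points stay away from zero. Over the whole class, however, the infimum of the cut-off points is zero. This happens already for the reflected normal losses $\ell(t)=1-e^{-st}$, $s>0$. A user who is sure only that the loss is concave is therefore offered no improvement on $X$. Does one exist?

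The closest earlier work concerns the larger class of all non-decreasing $\ell$, with $\omega=0$. Hwang (1985) called dominance over this class *universal*, and established it for Student models. Brown & Hwang (1989) proved that it is impossible for $N_d(\theta,I_d)$. We know of no earlier necessary and sufficient condition on the model for either class.

We obtain three answers. The negative parts apply to all estimators, including randomized ones.

- **Positive weight (Theorem 1).** Simultaneous dominance over all concave $\ell$ is impossible. For $d\ge3$, bounded $f$ and finite variance, it is possible over the losses with $-t\ell''/\ell'\le A$ exactly when $A<(d^2-2)/(2d-2)$. The cut-off points above cover only $A<d/2-1$.
- **Zero weight, concave losses (Theorem 2).** An integral test on $f(0)-f(u^2)$ decides the question for every model (1), with no moment assumptions. For a density proportional to $e^{-\|z\|^q}$, the test gives $d(q-1)>q$.
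- **Zero weight, non-decreasing losses (Theorem 3).** Universal dominance requires the same test and the tail condition $-\log f(r^2)=O(r\log r)$. Away from the borderline of the test, these conditions also suffice. This locates the boundary between Hwang's result and that of Brown & Hwang.

Section 2 develops an identity for coverage probabilities and derives sufficient and necessary conditions for dominance. Sections 3 and 4 treat $\omega>0$ and $\omega=0$ respectively.

Several ideas are borrowed. Coverage probabilities of recentered balls were studied by Hwang & Casella (1982) and Hwang & Chen (1986). Our necessary conditions start from nearly flat priors, as in Blyth (1951). Viewing shrinkage as a flow of mass from infinity is suggested by the flow criteria of Lyons (1983) and Gol'dshtein & Troyanov (1999). In the nonlinear theory of the latter, $d/(d-1)$ is also the critical exponent for flows on $\mathbb R^d$.

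## 2. Preliminary results and a coverage identity

### 2.1. Definitions and notation

We have $f(t)=\mathbb E\{(2\pi V)^{-d/2}e^{-t/2V}\}$, where $f(0)$ may be infinite. The function $f$ is decreasing and log-convex, hence convex. Put $p(r)=f(r^2)$ and, when $f(0)<\infty$,
$$\Phi(u)=f(0)-f(u^2).$$
Then $\Phi$ is continuous and increasing, and $\Phi(u)/u^2$ is non-increasing.

We write $d^*=d/(d-1)$, $B(\theta,c)$ for a closed ball, $B_R=B(0,R)$, and $|S|$ for the volume of $S$. The letter $C$ denotes positive constants which may change from line to line. We use the inequality of Anderson (1955) in the following form: for non-increasing $v\ge0$, the integral $\int p(\|z\|)v(\|z+g\|)\,dz$ is largest at $g=0$.

Let $\mathcal C$ be the class of continuous, concave, non-decreasing, non-constant $\ell:[0,\infty)\to[0,\infty)$, and let $\ell'$ denote the right derivative. For $A\ge0$, set
$$\mathcal C_A=\{\ell\in\mathcal C:\ t^A\ell'(t)\text{ is non-decreasing}\}.$$
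For smooth $\ell$, this means $-t\ell''(t)/\ell'(t)\le A$. Every class of losses considered below is invariant under rescaling of $t$. We may therefore write the loss of the estimate $y$ at $X=x$ as
$$\ell(Q^2),\qquad Q^2=\|y-\theta\|^2+\gamma\|y-x\|^2,\qquad\gamma=\omega/(1-\omega).$$

An estimator is a Markov kernel $\delta(x,dy)$. We identify it with the measure $\Gamma(dx,dy)=dx\,\delta(x,dy)$. Every measure on $\mathbb R^d\times\mathbb R^d$ whose first marginal is Lebesgue measure arises in this way. We say that $\delta$:

- is *non-trivial* if $\Gamma(x\ne y)>0$;
- is *as good as* $X$ if its risk is at most that of $X$ for all $\theta$;
- *strictly dominates* $X$ if its risk is smaller for all $\theta$.

### 2.2. Sufficient conditions for dominance

Throughout this subsection, $f(0)<\infty$. Given $\theta$, $c>0$ and a measure $\Lambda$ on pairs $(x,y)$, put $B=B(\theta,c)$ and
$$K_\Lambda(c)=\int\Big[\,\big|p(\|x-\theta\|)-p(c)\big|\,\big|1_B(x)-1_B(y)\big|+p(\|x-\theta\|)\,1\{\|y-\theta\|\le c<Q\}\Big]\,d\Lambda.$$
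The integrand vanishes when $x=y$, and its second term vanishes when $\omega=0$.

**Lemma 1.** *If the second marginal of $\Gamma$ has density $1+D$ with $D$ bounded, then*
$$\mathbb P_\theta(Q\le c)-\mathbb P(\|Z\|\le c)=G(c)-K_\Gamma(c),\qquad\text{where }\ G(c)=p(c)\int_BD(y)\,dy.$$

**Proof.** We have
$$\mathbb P_\theta(\delta\in B)-\mathbb P_\theta(X\in B)=\int p(\|x-\theta\|)\{1_B(y)-1_B(x)\}\,d\Gamma.$$
Replacing $p(\|x-\theta\|)$ by $p(c)$ gives $G(c)$. The remaining integrand $\{p(\|x-\theta\|)-p(c)\}\{1_B(y)-1_B(x)\}$ is non-positive because $p$ decreases. This accounts for the first term of $K_\Gamma$. The second term is $\mathbb P_\theta(\delta\in B)-\mathbb P_\theta(Q\le c)$. ∎

Thus an estimator gains by compressing volume, and loses only through points that are moved near the sphere $\partial B$. To bound the loss we split $\Gamma$ into pieces. Let $R\ge8$ and $0<u\le1/(1+\sqrt\gamma)$. We call $\Lambda$ an *$(m,R,u)$-block* if it is carried by $\{\|x-y\|\le u\}$ and both of its marginals have density at most $m1_{B_R}$. Put
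$$G_R(c)=p(c)\,|B(\theta,c)\cap B_{2R}|,\qquad\lambda(c)=2c\,\ell'(c^2).$$

**Lemma 2.** *Let $\Lambda$ be an $(m,R,u)$-block. The following hold with a constant $C_0$ depending only on $d$ and $f$, and in (c) also on $\omega,A,q$.*

**(a)** *If $\omega=0$, then $K_\Lambda(c)\le C_0m\,\Phi(u)\,G_R(c)$ for $0<c\le3$.*

**(b)** *If $\omega=0$ and $\ell\in\mathcal C$, then $\int_0^\infty K_\Lambda\lambda\,dc\le C_0m\,\Phi(u)\int_0^\infty G_R\lambda\,dc$.*

**(c)** *If $0\le\omega<1$, $\ell\in\mathcal C_A$, $0<q\le2$ and $q<d+2-2A$, then the inequality in (b) holds with $u^q$ in place of $\Phi(u)$.*

**Proof.** Take $m=1$. We use two geometric facts.

(i) If $\|\theta\|\le c+3R/2$, then $G_R(c)\ge C^{-1}p(c)\min(c,R)^d$. Indeed, $B(\theta,c)$ contains a ball of radius $\min(c,R/4)$ that meets $B_{3R/2}$, and this ball lies in $B_{2R}$.

(ii) The set $\{z\in B_R:c-t\le\|z-\theta\|\le c\}$ has volume at most $C\min(t,c)\min(c,R)^{d-1}$. Indeed, $\partial B(\theta,r)\cap B_R$ is part of the boundary of the convex set $B(\theta,r)\cap B_R$, so its area is at most $C\min(r,R)^{d-1}$.

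If exactly one of $x,y$ lies in $B$, that point lies in the set (ii) with $t=u$, and $\|x-\theta\|$ is within $u$ of $c$. If $\|y-\theta\|\le c<Q$, then $\|y-\theta\|^2>c^2-\gamma u^2$. In that case $y$ lies in the set (ii) with $t=\gamma u^2/c$, and $\|x-\theta\|\ge c-(1+\sqrt\gamma)u\ge c-1$. Hence $K_\Lambda(c)=0$ unless $\|\theta\|\le c+R$, and
$$K_\Lambda(c)\le C\min(c,R)^{d-1}\Big[\min(u,c)\{p((c-u)_+)-p(c+u)\}+\min(\gamma u^2/c,\,c)\,p((c-1)_+)\Big].\tag{3}$$

*Large radii.* For an integer $n\ge3$, we have $\int_n^{n+1}\{p(c-u)-p(c+u)\}\,dc\le2u\,p(n-1)$. So (3) gives
$$\int_n^{n+1}K_\Lambda\,dc\le Cu^2\min(n,R)^{d-1}p(n-1).$$
The left side is zero unless $\|\theta\|\le n+1+R$. In that case, (i) gives $G_R(c')\ge C^{-1}\min(n,R)^dp(n-1)$ for $c'\in[n-2,n-1]$. By concavity, $\lambda(c)\le4\lambda(c')$ for such $c'$ and $c\in[n,n+1]$. Summing over $n$ yields, for every $\ell\in\mathcal C$,
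$$\int_3^\infty K_\Lambda\lambda\,dc\le Cu^2\int_0^\infty G_R\lambda\,dc.\tag{4}$$

*Small radii.* We claim that
$$\min(1,u/c)\{p((c-u)_+)-p(c+u)\}\le C\min\{\Phi(u),u^2/c^2\}.\tag{5}$$
For $c\le2u$, the left side is at most $\Phi(3u)\le9\Phi(u)\le9f(0)$, which suffices. For $c>2u$, convexity of $f$ gives
$$\frac{p(c-u)-p(c+u)}{4cu}\le\frac{\Phi(c/2)}{(c/2)^2}\le\min\left\{\frac{\Phi(u)}{u^2},\frac{4f(0)}{c^2}\right\}.$$
This proves (5). Part (a) follows from (3), (5) and (i). Part (b) follows from (a), (4) and $u^2\le\Phi(u)/\Phi(1)$.

For (c), inequalities (3) and (5) give $K_\Lambda(c)\le Cc^d\min(1,u^2/c^2)\le Cu^qc^{d-q}$ for $c\le3$. On this range $\ell'(c^2)\le(9/c^2)^A\ell'(9)$, so
$$\int_0^3K_\Lambda\lambda\,dc\le Cu^q\ell'(9)\int_0^3c^{\,d+1-q-2A}\,dc\le Cu^q\ell'(9).$$
The left side is zero unless $\|\theta\|\le3+R$, and then (i) gives $\int_1^2G_R\lambda\,dc\ge C^{-1}\ell'(9)$. Together with (4), this proves (c). ∎

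**Corollary 1.** *Let the second marginal of $\Gamma$ have density $1+D$, with $D$ positive and bounded. Suppose that, off the diagonal, $\Gamma$ agrees with a countable sum of $(m_j,R_j,u_j)$-blocks.*

**(a)** *Suppose that $\omega=0$ and*
$$D\ge2C_0\sum_jm_j\Phi(u_j)1_{B_{2R_j}}.\tag{6}$$
*Then $\delta$ strictly dominates $X$ for every $\ell\in\mathcal C$ under which $X$ has finite risk.*

**(b)** *For $\omega,A,q$ as in Lemma 2(c), the same holds for $\mathcal C_A$ if (6) holds with $u_j^q$ in place of $\Phi(u_j)$.*

**Proof.** By concavity,
$$0<\int_0^\infty G\lambda\,dc\le C\,\mathbb E\{\|Z\|^2\ell'(\|Z\|^2)\}\le C\,\mathbb E\,\ell(\|Z\|^2)<\infty.$$
By Lemma 2 and (6), $\int K_\Gamma\lambda\,dc\le\frac12\int G\lambda\,dc$. Since $\ell(Q^2)=\ell(0)+\int_0^Q\lambda\,dc$, Lemma 1 shows that the risk of $X$ exceeds that of $\delta$ by $\int(G-K_\Gamma)\lambda\,dc>0$. ∎

Our explicit estimators are
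$$\delta_{a,k}(X)=\left(1-\frac{a}{(1+\|X\|^2)^{k/2}}\right)X.\tag{7}$$

**Lemma 3.** *Let $d\ge3$, $d^*<q\le2$ and $k=q/(q-1)$, so that $2\le k<d$. For all small $a>0$, the measure $\Gamma$ of $\delta_{a,k}$ is a sum of $(2,R_j,u_j)$-blocks, $j\ge0$, with $R_j=2^{j+3}$ and $u_j=a2^{-j(k-1)}$. Moreover, with $C$ independent of $a$,*
$$C^{-1}a(1+\|y\|)^{-k}\le D(y)\le1,\qquad\sum_ju_j^q1_{B_{2R_j}}\le Ca^{q-1}D.\tag{8}$$

**Proof.** Put $\eta=a(1+\|x\|^2)^{-k/2}$, and take $a$ so small that $(1-a)^d\ge1/2$ and $a\le1/(1+\sqrt\gamma)$. The map (7) is a diffeomorphism of $\mathbb R^d$. Its Jacobian at $x$ is
$$\frac1{1+D(y)}=(1-\eta)^{d-1}\left(1-\eta+\frac{k\eta\|x\|^2}{1+\|x\|^2}\right)\in\left[\tfrac12,\ e^{-(d-k)\eta}\right].$$
Since $\|y\|\le\|x\|\le2\|y\|$, the bounds on $D$ follow.

Restrict $\Gamma$ to $x\in B_{R_0}$ and to $x\in B_{R_j}\setminus B_{R_{j-1}}$, $j\ge1$. As $\|y-x\|\le a(1+\|x\|^2)^{(1-k)/2}$, these restrictions are the required blocks. Finally, $u_j^q=a^q2^{-jk}$, so the sum in (8) is at most $Ca^q(1+\|y\|)^{-k}$. ∎

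### 2.3. Necessary conditions for dominance

Write $h=\min(\|y-x\|,1)$. For $R\ge1$, let $\chi:\mathbb R^d\to[0,1]$ equal $1$ on $B_{2R}$, vanish off $B_{4R}$, and have Lipschitz constant at most $1/R$.

**Lemma 4.** *Let $\varphi$ be continuous and increasing on $[0,1]$, with $\varphi(0)=0$. Put $\psi_\varphi(u)=\min_{u\le s\le1}\varphi(s)/s$. Suppose that a non-trivial estimator satisfies, for some constant $C_1$,*
$$F(R):=\int_{\|x\|\le R}\varphi(h)\,d\Gamma\le\frac{C_1}R\int_{R<\|x\|\le8R}h\,d\Gamma+o(1),\qquad R\to\infty.\tag{9}$$
*Then $F(R)=O(R^{d-1})$ and $\int_1^\infty\psi_\varphi(r^{1-d})\,dr<\infty$.*

The proof is given in the Appendix.

**Lemma 5.** *Suppose that a non-trivial estimator is as good as $X$ under $\ell(t)=1-e^{-st}$ for every $s>0$. Then $\omega=0$, $f(0)<\infty$, and (9) holds with $\varphi=\Phi$.*

**Proof.** Put $M_s=\mathbb E\,e^{-s\|Z\|^2}$. Integrating $\mathbb E_\theta\,e^{-sQ^2}\ge M_s$ against $\chi(\theta)\,d\theta$ gives $\int I_s\,d\Gamma\ge\int\chi(x)\,d\Gamma$, where
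$$I_s(x,y)=\frac{e^{-s\gamma\|y-x\|^2}}{M_s}\int\chi(\theta)\,p(\|x-\theta\|)\,e^{-s\|y-\theta\|^2}\,d\theta.$$
Anderson's inequality gives $I_s\le e^{-s\gamma\|y-x\|^2}\le1$. Also, $(s/\pi)^{d/2}M_s$ increases to $f(0)$ as $s\to\infty$. Hence $I_s\le Cp(\|x\|-4R)$ for $s\ge1$ and $\|x\|>4R$. These two bounds justify dominated convergence as $s\to\infty$.

For $x=y$, we have $I_s\to\chi(x)$. For $x\ne y$, the integral in $I_s$ multiplied by $(s/\pi)^{d/2}$ tends to $\chi(y)p(\|x-y\|)$. So if $\gamma>0$ or $f(0)=\infty$, then $I_s\to0$ off the diagonal. This gives $\int_{x\ne y}\chi(x)\,d\Gamma=0$ for every $R$, contrary to non-triviality.

Thus $\gamma=0$, $f(0)<\infty$, and $I_s\to\chi(y)p(\|x-y\|)/f(0)$. The limiting inequality can be written as
$$\int\chi(x)\Phi(\|x-y\|)\,d\Gamma\le\int\{\chi(y)-\chi(x)\}\,p(\|x-y\|)\,d\Gamma.$$
The left side is at least $F(R)$. The integrand on the right is non-positive for $\|x\|\le R$. It is at most $Ch/R$ everywhere, because $p(r)$ and $rp(r)$ are bounded. For $\|x\|>8R$ it is at most $p(\|x\|/2)$, whose integral over that region tends to zero. This proves (9). ∎

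## 3. Risk analysis for losses $\ell(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2)$ with $\omega>0$

The extremal losses in this section are
$$\ell_{\alpha,\beta}(t)=1-(1+t/\alpha)^{-\beta},\qquad\alpha,\beta>0.$$
They are bounded, have completely monotone derivative, and belong to $\mathcal C_{1+\beta}$. Set
$$A_d=\frac{d^2-2}{2(d-1)}=1+\frac{d-d^*}2.$$

**Theorem 1.** *Consider model (1) and loss (2) with $0<\omega<1$.*

**(a)** *No non-trivial estimator is as good as $X$ under all reflected normal losses.*

*Suppose further that $d\ge3$, $f(0)<\infty$ and $\mathbb EV<\infty$. Then one estimator dominates $X$ for all $\ell\in\mathcal C_A$ if and only if $A<A_d$. More precisely:*

**(b)** *Let $A<A_d$. Choose $q\in(d^*,2]$ with $q<d+2-2A$, and put $k=q/(q-1)$. For all small $a>0$, $\delta_{a,k}$ strictly dominates $X$ for every $\ell\in\mathcal C_A$.*

**(c)** *Fix $\beta\ge A_d-1$. No non-trivial estimator is as good as $X$ under all the losses $\ell_{\alpha,\beta}$, $\alpha>0$.*

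**Proof.** Part (a) is contained in Lemma 5. In (b), such a $q$ exists because $d+2-2A_d=d^*$. The claim then follows from Lemma 3 and Corollary 1(b).

For (c), put $b=A_d-1$, so that $1<2b=d-d^*<d$. Suppose that a non-trivial estimator satisfies
$$\mathbb E_\theta(1+Q^2/\alpha)^{-\beta}\ge\mathbb E(1+\|Z\|^2/\alpha)^{-\beta}\qquad\text{for all }\alpha,\theta.$$
If $\beta=b$, multiply by $\alpha^{-b}$ and let $\alpha\downarrow0$. If $\beta>b$, integrate against $\alpha^{-b-1}d\alpha$. In both cases,
$$\mathbb E_\theta\,Q^{-2b}\ge\mathbb E\|Z\|^{-2b}\qquad\text{for all }\theta,\tag{10}$$
and the right side is finite.

Write $z=x-\theta$, $g=y-x$ and $H(z,g)=p(\|z\|)(Q^{-2b}-\|z\|^{-2b})$. From $Q^2=\|z+g\|^2+\gamma\|g\|^2$ we get $Q^2\ge\omega\|z\|^2$ and $|Q-\|z\||\le\sqrt{1+\gamma}\,\|g\|$. Therefore
$$|H(z,g)|\le Cp(\|z\|)\|z\|^{-2b}\min(1,\|g\|/\|z\|),\qquad\int\|z\|\,|H(z,g)|\,dz\le Ch.\tag{11}$$
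By Anderson's inequality,
$$-\int H(z,g)\,dz\ge\int p(\|z\|)\left\{\|z\|^{-2b}-(\|z\|^2+\gamma\|g\|^2)^{-b}\right\}dz.$$
Restricting the last integral to $\|z\|\le h$ shows that it is at least
$$p(1)\{1-(1+\gamma)^{-b}\}\int_{\|z\|\le h}\|z\|^{-2b}\,dz=C^{-1}h^{d^*}.$$

Integrating (10) against $\chi(\theta)\,d\theta$ gives $\iint\chi(x-z)H(z,g)\,dz\,d\Gamma\ge0$. This integral converges absolutely by (11). Consequently,
$$\int\chi(x)\,h^{d^*}d\Gamma\le C\iint|\chi(x-z)-\chi(x)|\,|H(z,g)|\,dz\,d\Gamma.$$
For $R<\|x\|\le8R$, the inner integral is at most $Ch/R$. For all other $x$, the integrand vanishes unless $\|z\|\ge R$. Since $\int|\chi(x-z)-\chi(x)|\,dx\le2|B_{4R}|$, those $x$ contribute at most
$$CR^{d-2b}\,\mathbb P(\|Z\|\ge R)\le CR^{d^*-2}\,\mathbb E\|Z\|^2=o(1).$$
Thus (9) holds with $\varphi(u)=u^{d^*}$. For this $\varphi$ we have $\psi_\varphi(r^{1-d})=1/r$, which contradicts Lemma 4. ∎

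**Example 1.** Take $X$ normal, or any model covered by parts (b) and (c), and let $0<\omega<1$. Three families from Marchand & Strawderman (2020) behave differently.

**(A)** The losses $\log(1+t/\alpha)$, $\alpha>0$, and $t^\beta$, $0<\beta\le1$, lie in $\mathcal C_1$. One estimator dominates $X$ under all of them for every $d\ge3$. The earlier cut-off points give this for $d\ge5$.

**(B)** For the bounded losses $t/(\alpha+t)=\ell_{\alpha,1}(t)$, $\alpha>0$, we have $A_3=7/4<2<7/3=A_4$. One estimator serves for all $\alpha$ when $d\ge4$. None does when $d=3$, although $X$ is then inadmissible for each $\alpha$. The earlier cut-off points require $d\ge7$.

**(C)** For the reflected normal losses, no dimension suffices.

**Remark 1.** Part (a) also holds for the other balanced loss of Marchand & Strawderman, $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$. Taking $\rho(t)=1-e^{-st}$ and letting $s\to\infty$ gives $\omega\,\mathbb P_\theta(\delta\ne X)\le(1-\omega)\,\mathbb P_\theta(\delta=\theta)$. The laws $\mathbb P_\theta$ are equivalent, so the right side is zero for all but countably many $\theta$. Hence $\delta$ is trivial.

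## 4. Risk analysis for losses $\ell(\|\delta-\theta\|^2)$

### A. Conditions on the model

Now let $\omega=0$. Put $\psi(u)=\min_{u\le s\le1}\Phi(s)/s$, which is non-decreasing in $u$. We use one condition on the mode and one on the tail:
$$f(0)<\infty\quad\text{and}\quad\int_1^\infty\psi(r^{1-d})\,dr<\infty;\tag{M}$$
$$-\log f(r^2)=O(r\log r)\quad\text{as }r\to\infty.\tag{T}$$
Condition (M) is close to an inverse moment condition of order
$$s_d=\frac{d^2}{2(d-1)}=\frac{d+d^*}2.$$

**Lemma 6.** **(a)** *Condition (M) implies $d\ge3$.*

**(b)** *For $d\ge3$, $\mathbb EV^{-s_d}<\infty$ if and only if $f(0)<\infty$ and*
$$\int_1^\infty r^{d-1}\Phi(r^{1-d})\,dr<\infty.\tag{12}$$
*This implies (M), and is equivalent to (M) if $\Phi$ is regularly varying at $0$.*

**(c)** *If $0<q\le2$ and $\mathbb EV^{-(d+q)/2}<\infty$, then $f(0)<\infty$ and $\Phi(u)=O(u^q)$.*

**Proof.** (a) We have $\psi(u)\ge\Phi(1)u$, and $\int_1^\infty r^{1-d}dr=\infty$ for $d\le2$.

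(b) The integral in (12) equals $(d-1)^{-1}\int_0^1\Phi(u)u^{-1-d^*}du$. Now $\Phi(u)=\mathbb E\{(2\pi V)^{-d/2}(1-e^{-u^2/2V})\}$ and $d^*<2$. By Tonelli's theorem, $\int_0^\infty\Phi(u)u^{-1-d^*}du$ is a positive finite multiple of $\mathbb EV^{-s_d}$. The part over $u>1$ is finite when $f(0)<\infty$. This proves the equivalence, and (M) follows from $\psi(u)\le\Phi(u)/u$.

Suppose that $\Phi$ is regularly varying. If its index exceeds $1$, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give $\Phi(u)/u\le C\Phi(s)/s$ for $u\le s\le1$. Then (M) implies (12). If the index is at most $1$, then $\Phi(s)\ge C^{-1}s^{d^*}$ on $(0,1]$. In that case $\psi(r^{1-d})\ge C^{-1}/r$, and (M) fails.

(c) Use $1-e^{-t}\le t^{q/2}$. ∎

The Appendix gives a mixture that satisfies (M) but has $\mathbb EV^{-s_d}=\infty$. The minimum in the definition of $\psi$ is therefore needed.

### B. Dominance for all concave losses

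**Theorem 2.** *Consider any model (1), with $d\ge1$, and let $\omega=0$. The following are equivalent.*

**(a)** *Some non-trivial estimator is as good as $X$ under all reflected normal losses.*

**(b)** *Some estimator strictly dominates $X$ for every $\ell\in\mathcal C$ under which $X$ has finite risk.*

**(c)** *Condition (M) holds.*

*If $d\ge3$ and $\mathbb EV^{-s_d}<\infty$, the estimator in (b) can be taken non-randomized and orthogonally equivariant. If $d\ge3$ and $\Phi(u)=O(u^q)$ with $d^*<q\le2$, it can be taken to be $\delta_{a,k}$, with $k=q/(q-1)$ and any sufficiently small $a>0$.*

**Proof.** Clearly (b) implies (a). Lemmas 4 and 5 show that (a) implies (c). The last assertion of the theorem follows from Lemma 3 and Corollary 1(a). It remains to give two constructions.

*Step 1: choice of $D$.* Assume (M). For $R_0\ge8$, put $R_j=2^jR_0$, $S_0=B_{R_0}$, and $S_j=B_{R_j}\setminus B_{R_{j-1}}$ for $j\ge1$. Let $\phi_j$ be the uniform density on $S_j$. For a constant $L>0$, define
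$$\varepsilon_j=R_j\psi(R_j^{1-d}),\qquad\xi_i=L\sum_{j\ge(i-2)_+}2^{d(i-j)}\varepsilon_j,\qquad D_0=\sum_i\xi_i\phi_i.$$
The ball $B_{2R_{j+1}}$ meets $S_i$ only if $j\ge i-2$. Hence
$$D_0\ge\frac L{|B_1|}\sum_jR_j^{-d}\varepsilon_j1_{B_{2R_{j+1}}}.\tag{13}$$
Moreover,
$$\sum_i\xi_i\le CL\sum_j\varepsilon_j\le CL\int_{R_0/2}^\infty\psi(r^{1-d})\,dr.$$
No constant $C$ in this proof depends on $L$ or $R_0$. We may therefore fix $L$ as large as needed below, and then make $\sum_i\xi_i$ as small as needed by increasing $R_0$.

*Step 2: (c) implies (b).* Choose $u_j\in[R_j^{1-d},1]$ with $\Phi(u_j)/u_j=\psi(R_j^{1-d})$. We shall move mass from $S_{j+1}$ to $S_j$ in steps of length at most $u_j$.

Let $U_0$ and $U_1$ be independent with densities $\phi_0$ and $\phi_1$, and let $U_{j+1}=2U_j$ for $j\ge1$. Then $U_j$ has density $\phi_j$. Put $N_j=\lceil3R_j/u_j\rceil$ and
$$W_{j,i}=U_{j+1}+\frac i{N_j}(U_j-U_{j+1}),\qquad\Lambda_j=\sum_{i=1}^{N_j}\operatorname{Law}(W_{j,i-1},W_{j,i}).$$
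Each $W_{j,i}$ lies in $S_j\cup S_{j+1}$ and has density at most $CR_j^{-d}$. For $j\ge1$, this holds because $W_{j,i}=tU_j$ with $t\in[1,2]$. For $j=0$, it holds because $U_0,U_1$ are independent and one of their coefficients is at least $1/2$.

Thus $\Lambda_j$ is an $(m_j,R_{j+1},u_j)$-block, with
$$m_j=CR_j^{1-d}/u_j\le C,\qquad m_j\Phi(u_j)=CR_j^{-d}\varepsilon_j.$$
Its second marginal minus its first telescopes to the density $\phi_j-\phi_{j+1}$.

Arrange that $\sum_i\xi_i\le1$. For $\eta>0$, put $v_j=\eta(\xi_0+\dots+\xi_j)\le\eta$ and $\Lambda=\sum_jv_j\Lambda_j$. Each point lies in at most two of the sets $S_j\cup S_{j+1}$. So for small $\eta$, the first marginal of $\Lambda$ has a density $\mu\le1$.

Define $\Gamma$ by adding to $\Lambda$ the measure $(1-\mu(x))\,dx$ on the diagonal. Its first marginal is Lebesgue measure, so it defines an estimator. Its second marginal has density
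$$1+\sum_jv_j(\phi_j-\phi_{j+1})=1+\eta D_0.$$
By (13) and $v_j\le\eta$, condition (6) holds for the blocks $v_j\Lambda_j$ when $L$ is large. Corollary 1(a) now gives (b).

*Step 3: a non-randomized estimator.* Assume (12), and repeat Step 1 with $\varepsilon_j=R_j^d\Phi(R_j^{1-d})$. By (12), $\sum_j\varepsilon_j\to0$ as $R_0\to\infty$. Let $y=\delta(x)$ be the point on the ray from $0$ through $x$ for which
$$|B_{\|x\|}|=\int_{B_{\|y\|}}(1+D_0).$$
This map sends Lebesgue measure to $(1+D_0)\,dy$. For $0\ne y\in S_j$, $j\ge0$,
$$0\le\|x\|-\|y\|\le C\|y\|^{1-d}\int_{B_{\|y\|}}D_0\le CR_j^{1-d}\sum_i\xi_i.$$
Take $R_0$ so large that this bound is at most $R_j^{1-d}$ and $D_0\le1$. The restriction of $\Gamma$ to $y\in S_j$ is then a $(2,R_{j+1},R_j^{1-d})$-block. Again (13) gives (6), and Corollary 1(a) applies. ∎

**Remark 2.** The usual Baranchik class does not reach this threshold. Consider $(1-a\,r(\|X\|^2)/\|X\|^2)X$ with $a>0$, $0\le r\le1$, and $r$ non-decreasing and not identically zero. Then $h$ is of exact order $1/\|x\|$ at infinity. If such an estimator satisfies (a), then (9) gives $R^d\Phi(1/R)=O(R^{d-2})$, that is, $\mathbb EV^{-(d+2)/2}<\infty$. Conversely, for $d\ge3$ this moment makes the Baranchik estimator $\delta_{a,2}$ work. Since $s_d<(d+2)/2$, there are models for which simultaneous dominance is possible, but only outside this class.

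### C. Dominance for all non-decreasing losses

An estimator is as good as $X$ for every non-decreasing $\ell$ if and only if
$$\mathbb P_\theta(\|\delta-\theta\|\le c)\ge\mathbb P(\|Z\|\le c)\qquad\text{for all }\theta\text{ and all }c>0\tag{14}$$
(Hwang, 1985).

**Theorem 3.** *Consider model (1).*

**(a)** *If a non-trivial estimator satisfies (14), then (M) and (T) hold.*

**(b)** *Suppose that $d\ge3$, $f(0)<\infty$, $\Phi(u)=O(u^q)$ with $d^*<q\le2$, and (T) holds. Put $k=q/(q-1)$. For all small $a>0$, $\delta_{a,k}$ satisfies (14) with strict inequality for all $\theta$ and $c$.*

*In particular, if $d\ge3$ and $\mathbb EV^{-s}<\infty$ for some $s>s_d$, then $X$ is universally dominated if and only if (T) holds.*

**Proof.** (a) Constants in this part may depend on the estimator. Lemmas 4 and 5 give (M), hence $d\ge3$. They also give
$$\Gamma(\|x\|\le R,\ \|y-x\|\ge1)=O(R^{d-1}).\tag{15}$$

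Choose $(x_0,y_0)$ in the support of $\Gamma$ with $x_0\ne y_0$. Write $y_0-x_0=5\epsilon e$, where $\epsilon>0$ and $\|e\|=1$. Then $m=\Gamma(B(x_0,\epsilon)\times B(y_0,\epsilon))>0$.

For large $c$, take $\theta=x_0-(c-3\epsilon)e$ and $B=B(\theta,c)$. On the above product of balls, $\|x-\theta\|\le c-2\epsilon$ and $y\notin B$. By (14), the probability moved into $B$ is at least the probability moved out of it. Hence
$$m\,p(c-2\epsilon)\le\int_{x\notin B,\ y\in B}p(\|x-\theta\|)\,d\Gamma.$$

For large $c$ we have $\|\theta\|\le2c$. The points with $\|x\|\le8c$ contribute at most $Cc^dp(c)$ to the integral. For the other points, $\|x-y\|\ge1$ and $\|x-\theta\|\ge\|x\|/2$. Applying (15) on dyadic shells bounds their contribution by
$$C\sum_{i\ge0}(2^ic)^{d-1}p(2^{i+2}c)\le CJ(c),\qquad\text{where }\ J(c)=\int_c^\infty r^{d-2}p(r)\,dr.$$
Since $c^{d-2}p(c)\le CJ(c-\epsilon)$, we obtain $p(c-2\epsilon)\le Cc^2J(c-\epsilon)$. Therefore
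$$J(c-2\epsilon)\le J(c-\epsilon)+\epsilon c^{d-2}p(c-2\epsilon)\le Cc^dJ(c-\epsilon).$$
Iteration gives $J(c)\ge e^{-Cc\log c}$ for large $c$.

Finally, $r^{d-1}p(r)$ is integrable, so $J(c)\le p(c)M^{d-1}+C/M$ for every $M>0$. Taking $M=p(c)^{-1/d}$ gives $J(c)\le Cp(c)^{1/d}$, and (T) follows.

(b) By Lemma 1, it suffices to show that $K_\Gamma(c)\le G(c)/2$. For $c\le3$ and small $a$, this follows from Lemma 2(a) and (8).

Let $c>3$. Concavity of $-\log f$ and (T) give a constant $C_2$ such that
$$-\frac{p'(r)}{p(r)}\le\frac2r\log\frac{f(0)}{f(r^2)}\le C_2\log r,\qquad r\ge2.$$
Put $\sigma=\min\{1,(d-k)/2\}$, and require $a\le1$ and $C_2a\le\sigma/2$. For $u\le a$,
$$p(c-u)-p(c+u)\le2uC_2\log(c+1)\,(c+1)^{C_2a}p(c)\le Cu\,c^\sigma p(c).$$
Apply (3) to the blocks of Lemma 3. Since $k\ge2$, we have $u_j^2\le Ca^2R_j^{-k}$. Thus
$$K_\Gamma(c)\le Ca^2c^\sigma p(c)\sum_{j:\,R_j\ge\|\theta\|-c}R_j^{-k}\min(c,R_j)^{d-\sigma}\le Ca^2p(c)\frac{c^d}{(c+\|\theta\|)^k}.$$
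The last step holds because the terms increase geometrically while $R_j\le c$ and decrease geometrically afterwards. On the other hand, (8) gives
$$G(c)\ge C^{-1}a\,p(c)\frac{c^d}{(c+\|\theta\|)^k}.$$
The constants do not depend on $a$, $c$ or $\theta$, so taking $a$ small completes the proof. ∎

**Example 2.** Let $d\ge3$.

**(A)** Student densities, including the Cauchy, have $\Phi(u)=O(u^2)$ and satisfy (T). So does the logistic density, proportional to $\operatorname{sech}^2(\|z\|/2)$. In these models $X$ is universally dominated.

**(B)** For the exponential power density, proportional to $e^{-\|z\|^q}$ with $0<q\le2$, $\Phi(u)$ is asymptotic to a multiple of $u^q$. Simultaneous dominance over $\mathcal C$ holds exactly when $d(q-1)>q$. It requires $d\ge4$ for $q=3/2$, and it never holds for $q\le1$. Condition (T) holds only for $q\le1$. Thus $X$ is never universally dominated in this family. The case $q=2$ is the theorem of Brown & Hwang (1989).

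**(C)** Let $V$ be Gamma distributed with shape $\nu$. Restricting $V$ to $[r,r+1]$ gives $p(r)\ge e^{-Cr}$ for large $r$, so (T) holds. If $\nu>s_d$, Theorem 3 gives universal dominance. If $\nu\le s_d$, then either $f(0)=\infty$ or, for $u\le1$,
$$\Phi(u)\ge C^{-1}\mathbb E(V^{-d/2};V\le u^2)\ge C^{-1}u^{d^*},$$
so (M) fails. Both kinds of dominance therefore hold exactly when $d^2<2\nu(d-1)$. For $\nu=3$, they hold in dimensions three and four and in no other.

**(D)** For $\kappa\ge0$, let $f$ be proportional to the completely monotone function
$$\exp\left\{-\int_0^1(1-e^{-ts})\,s^{-3/2}\log^\kappa(1/s)\,ds\right\}.$$
Then $\Phi(u)=O(u^2)$, and $-\log f(r^2)$ is of exact order $r\log^\kappa r$. Universal dominance holds if and only if $\kappa\le1$. It can therefore occur with tails lighter than every exponential.

## 5. Concluding remarks

For a fixed concave loss, the known theory gives improvements on $X$ from dimension three onwards under mild conditions. Requiring one estimator for a whole class of losses introduces three further obstructions: the curvature of the loss when $\omega>0$, a cusp at the mode of the density, and light tails once concavity is dropped.

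Some questions remain. We have not optimized the constant $a$ in (7). When (M) holds but $\mathbb EV^{-s_d}=\infty$, our estimator is randomized, and we do not know whether this is necessary. Theorem 3 leaves undecided the borderline models that satisfy (M) and (T) but have no inverse moment of order above $s_d$. Finally, all results assume that the distribution of $V$ is known.

## Appendix

### Proof of Lemma 4

The bound $F(R)=O(R^{d-1})$ follows from (9) and $h\le1$.

Since $F$ is non-decreasing and eventually positive, the integral of $h$ in (9) is at least $RF(R)/(2C_1)$ for large $R$. Put $\tau=1/(4C_1|B_8|)$ and $t=\tau F(R)R^{1-d}$. Pairs with $h<t$ contribute at most $t|B_{8R}|=RF(R)/(4C_1)$ to that integral. So pairs with $h\ge t$ contribute at least the same amount, and in particular $t\le1$. On these pairs $\varphi(h)\ge h\,\psi_\varphi(t)$.

Take $R=8^n$ for $n\ge n_0$, with $n_0$ large, and write $F_n,t_n$ for the corresponding values. We obtain
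$$t_n\le1,\qquad F_{n+1}-F_n\ge\frac{8^n\,\psi_\varphi(t_n)\,F_n}{4C_1}.\tag{16}$$
If $\inf_nt_n>0$, then (16) gives $t_{n+1}/t_n\to\infty$, contradicting $t_n\le1$. Hence $\inf_nt_n=0$, which forces $d\ge2$.

The numbers $r_n=t_n^{-1/(d-1)}=8^n(\tau F_n)^{-1/(d-1)}$ are thus unbounded, and $r_{n+1}\le8r_n$. The intervals $[r_n,r_{n+1}]$ with $r_{n+1}>r_n$ cover $[r_{n_0},\infty)$. For each such $n$ we have $F_{n+1}<8^{d-1}F_n$. By (16) and the monotonicity of $\psi_\varphi$,
$$\int_{r_n}^{r_{n+1}}\psi_\varphi(r^{1-d})\,dr\le7r_n\psi_\varphi(t_n)\le CF_n^{-d^*}(F_{n+1}-F_n)\le C\int_{F_n}^{F_{n+1}}v^{-d^*}dv.$$
The sum of the right sides is finite because $d^*>1$. ∎

### A mixture satisfying (M) with $\mathbb EV^{-s_d}=\infty$

Let $d\ge3$ and $w_j=2^{-j^2}$ for $j\ge0$. Let $\mathbb P(V=w_j^2)$ be proportional to $w_j^{d+d^*}$. Then $f(0)<\infty$ and $\mathbb EV^{-s_d}=\infty$. With $\zeta=2-d^*\in(0,1)$, we have for every $j$
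$$\Phi(s)\le C\sum_iw_i^{d^*}\min(1,s^2/w_i^2)\le C\left(w_j^{-\zeta}s^2+w_{j+1}^{d^*}\right).$$
Put $t_j=(w_j^\zeta w_{j+1}^{d^*})^{1/2}$, which decreases to zero. Taking $s=\max(u,t_j)$ gives $\psi(u)\le Cw_j^{-\zeta}\max(u,t_j)$. Using this bound for both $j$ and $j-1$,
$$\int_{t_j}^{t_{j-1}}\psi(u)u^{-d^*}du\le C\int_0^\infty\min\left(w_j^{-\zeta}u,\ w_{j-1}^{-\zeta}t_{j-1}\right)u^{-d^*}du=C\left(\frac{w_j}{w_{j-1}}\right)^{\zeta^2/2}.$$
These terms are summable. The integral in (M) equals $(d-1)^{-1}\int_0^1\psi(u)u^{-d^*}du$, so (M) holds.
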